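# Lower Bounds for Accuracy Matching in Newton Multilevel FEM

Claude

*Autonomous unpublished manuscript*

**Contents**

1 Introduction
2 Affine Conjugate Accuracy Matching
3 Exponential Cost of a Single Newton Step
4 Slow Convergence of Adaptive Newton–Galerkin Algorithms
References

### Abstract

The Newton multilevel method of Deuflhard and Weiser refines the mesh until the Newton correction is known up to a relative energy error $\delta$, by default $\delta=1$. We show that this *accuracy matching* can be extremely expensive.

The first example uses their model integrand $(1+|\nabla u|^2)^p$, with any $p>1$, on a cube with a suitable smooth load. One step from an exact coarse grid solution of large amplitude $R$ needs $\exp(cR^{p-1}/(1+\delta^2))$ linear elements on every shape regular refinement. In every Galerkin space that meets the tolerance, descent requires an exponentially small damping factor.

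The second example is planar. For given $\delta,s>0$ we construct a smooth uniformly convex integrand and a starting value for which the algorithm with maximum marking converges no faster than $N^{-s}$ in the number $N$ of elements. Yet the solution is zero, and each refinement is minimal up to a constant factor.

For ellipticity ratio $\kappa$, such nearly minimal refinements do give optimal rates if $\delta>(\kappa-\kappa^{-1})/2$. Below this threshold no bound holds uniformly over $x$-dependent integrands.

**Key words.** inexact Newton methods, accuracy matching, adaptive finite elements, nonlinear elliptic PDEs, lower bounds

**AMS subject classification.** 49M15, 65N30, 65N50, 65Y20

## 1 Introduction

Newton's method and mesh refinement can be coupled in two ways. One may solve the discrete nonlinear problem on each mesh before refining, as in BANK AND ROSE [1]. Or one may iterate in function space and let each linearized problem determine its own mesh. DEUFLHARD AND WEISER [8] take the second way. In the damped phase they require a relative error $\delta_k\le2$ of the correction and recommend $\delta_k=1$. This choice rests on a heuristic model in which a step in $d$ dimensions multiplies the number of nodes by about $\delta_k^{-d}$. We ask how far their convergence theory can be extended to a complexity theory.

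Optimal rates are known for several adaptive methods that estimate the error of the *nonlinear* problem [3, 10, 11], and for wavelet methods with coarsening [6]. The closest result is due to BRUNNER, GANTNER, LIETZ AND PRAETORIUS [4]. They refine when the computed correction is small compared with an estimator for the *linearized* problem, which is a form of accuracy matching. They prove optimal rates for the Zarantonello iteration with sufficiently small adaptivity parameters, corresponding to sufficiently large $\delta$, and indicate an extension to Newton's method. On the negative side, DIENING AND KREUZER [9] show that a large Dörfler parameter can destroy optimal rates, by an abstract example that does not come from a PDE. We know of no earlier lower bound for the meshes that accuracy matching produces.

Section 2 determines the threshold for $\delta$ above which optimality holds uniformly over problems with a given ellipticity ratio. The two main results follow.

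Section 3 treats the model functional of [8] with $p>1$ in three dimensions. A piecewise linear iterate makes the coefficients of the linearized problem jump, and the correction acquires edge singularities. We obtain exponential bounds that do not depend on any marking or damping strategy (Theorem 3.3).

Section 4 shows that unnecessary refinement can reproduce itself forever. For a smooth problem in the plane, the rate can be made smaller than any prescribed positive number (Theorem 4.5).

We do not assume the affine conjugate Lipschitz condition of [8] in function space. The results limit the work model of that paper and do not contradict its convergence theorems.

## 2 Affine Conjugate Accuracy Matching

On a polyhedral domain $\Omega\subset\mathbb R^d$ with zero boundary values, consider
$$f(u)=\int_\Omega\big(W(x,\nabla u)-gu\big)\,dx=\min ,$$
with solution $u^*$ and derivative $F=f'$. Primes on $W$ refer to its last argument. We write $\|\cdot\|$ and $\|\cdot\|_D$ for the $L^2$ norms over $\Omega$ and over a subset $D$. The space of linear finite elements in $H_0^1(\Omega)$ on a mesh $\mathcal T$ is $V(\mathcal T)$.

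In all problems below, the local energy product at a finite element iterate $u^k$,
$$a_k(v,y)=\int_\Omega W''(x,\nabla u^k)\nabla v\cdot\nabla y\,dx ,$$
is bounded and coercive on $H_0^1(\Omega)$. The *Galerkin correction* $w$ in a closed subspace $V$ solves $a_k(w,y)=-\langle F(u^k),y\rangle$ for all $y\in V$. Its energy is
$$\epsilon_k(V):=a_k(w,w)=-\langle F(u^k),w\rangle=\sup_{0\ne y\in V}\frac{\langle F(u^k),y\rangle^2}{a_k(y,y)} .\tag{2.1}$$
The choice $V=H_0^1(\Omega)$ gives the exact correction $\Delta u^k$ and its energy $\epsilon_k$. The relative error $\delta_k$ of [8] is defined by
$$\delta_k^2=\frac{a_k(\Delta u^k-w,\Delta u^k-w)}{a_k(w,w)}=\frac{\epsilon_k}{\epsilon_k(V)}-1 .\tag{2.2}$$
Thus $\delta_k$ is the tangent of the $a_k$-angle between $\Delta u^k$ and $V$. Given $\delta>0$, we call a space, or its mesh, *admissible* if $\delta_k\le\delta$.

Starting from $u^0\in V(\mathcal T_0)$, the algorithm repeats two steps as long as $u^k\ne u^*$.

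**(A1)** Choose an admissible refinement $\mathcal T_{k+1}$ of $\mathcal T_k$, possibly $\mathcal T_k$ itself, and compute its Galerkin correction $w^k$.

**(A2)** Set $u^{k+1}=u^k+\lambda_kw^k$, where $\lambda_k$ is the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ that passes the restricted monotonicity test of [8],
$$f(u^k+\lambda w^k)\le f(u^k)-\tfrac\lambda2\,a_k(w^k,w^k).\tag{2.3}$$

Here and in Section 4, meshes are conforming refinements of $\mathcal T_0$ by newest vertex bisection. Any two of them, $\mathcal T$ and $\mathcal T'$, have a common refinement with at most $\#\mathcal T+\#\mathcal T'-\#\mathcal T_0$ elements [5]. We call (A1) *$C_0$-minimal* if it adds at most $C_0$ times as many elements as the smallest admissible refinement does.

For $s>0$, let $|u^*|_s\in[0,\infty]$ be the least number with the following property. For every $\tau>0$ there are a mesh $\mathcal T$ and $v\in V(\mathcal T)$ with
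$$\|\nabla(u^*-v)\|\le\tau,\qquad \#\mathcal T-\#\mathcal T_0\le(|u^*|_s/\tau)^{1/s}.$$

Let $\mathcal W_\kappa$ be the class of integrands that are measurable in $x$ and $C^2$ in the gradient, have $W(\cdot,0)$ and $W'(\cdot,0)$ bounded, and satisfy $\mu I\le W''\le\kappa\mu I$ for some $\mu>0$. Part (i) below combines the comparison argument of STEVENSON [15] with the Kantorovich inequality.

**Theorem 2.1** *Let $\delta_*=(\kappa-\kappa^{-1})/2$.*

*(i) Let $W\in\mathcal W_\kappa$, $g\in L^2(\Omega)$ and $\delta>\delta_*$. If all refinements are $C_0$-minimal, then*
$$(\#\mathcal T_k-\#\mathcal T_0)^s\,\|\nabla(u^*-u^k)\|\le C(\kappa,\delta,s,C_0)\,|u^*|_s\qquad\text{for all }k .$$

*(ii) Let $\delta<\delta_*$. Let $\mathcal T_0$ be the unit square cut by its diagonals, $u^0=\operatorname{dist}(\cdot,\partial\Omega)$ and $g=0$. For every $N$ there is $W\in\mathcal W_\kappa$ such that $u^*=0$ and no mesh with at most $N$ elements is admissible at $u^0$.*

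**Proof.** (i) Let $e=u^*-u^k$. Then $-\langle F(u^k),y\rangle=\bar a(e,y)$, where $\bar a$ is formed with the mean of $W''$ along the segment from $\nabla u^k$ to $\nabla u^*$. Hence $\Delta u^k=Je$ for an $a_k$-selfadjoint operator $J$ with spectrum in $[\kappa^{-1},\kappa]$. From $J^2+I\le(\kappa+\kappa^{-1})J$ we get
$$2\,a_k(e,e)^{1/2}a_k(Je,Je)^{1/2}\le(\kappa+\kappa^{-1})\,a_k(Je,e).$$
So the angle between $e$ and $\Delta u^k$ is at most $\arctan\delta_*$.

Put $\gamma=\sin(\arctan\delta-\arctan\delta_*)$, and choose $\mathcal T$ and $v$ for $\tau=\gamma\kappa^{-1/2}\|\nabla e\|$. The angle between $v-u^k$ and $e$ is at most $\arcsin\gamma$. The common refinement of $\mathcal T$ and $\mathcal T_k$ is therefore admissible, and
$$\#\mathcal T_{k+1}-\#\mathcal T_k\le C\big(|u^*|_s/\|\nabla(u^*-u^k)\|\big)^{1/s}.\tag{2.4}$$

By Taylor's formula, (2.3) holds for $\lambda\le1/\kappa$, so $\lambda_k\ge1/(2\kappa)$. Likewise $f(u^k)-f(u^*)\le\kappa\epsilon_k/2$. Each step thus multiplies $f(u^k)-f(u^*)$ by at most $1-1/(2\kappa^2(1+\delta^2))$. This difference lies between $\frac\mu2\|\nabla e\|^2$ and $\frac{\kappa\mu}2\|\nabla e\|^2$. Summing (2.4) as a geometric series gives the claim.

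(ii) Take smooth radial integrands $W_i(\xi)=\omega_i(|\xi|)$, $i=1,2$, which are multiples of $|\xi|^2$ near zero and satisfy $1\le\omega_i''\le\kappa$. Then $I\le W_i''\le\kappa I$. Write $\sigma_i=\omega_i'(1)$ and $\alpha_i=\omega_i''(1)$. We can arrange $(\alpha_1,\alpha_2)=(1,\kappa)$, with $(\sigma_1,\sigma_2)$ arbitrarily close to $(\kappa,1)$.

Let $W(x,\cdot)=W_1$ where the fractional part of $nu^0(x)$ is less than $1/(1+\kappa)$, and $W(x,\cdot)=W_2$ elsewhere. Let brackets denote the mean with weights $1/(1+\kappa)$ and $\kappa/(1+\kappa)$.

Since $|\nabla u^0|=1$, the exact correction is a function of $u^0$ with derivative $-\sigma/\alpha$. Hence $\epsilon_0\to[\sigma^2/\alpha]$ as $n\to\infty$. On a fixed mesh, the Galerkin system converges to the one with averaged coefficients, whose solution is $-[\sigma]u^0/[\alpha]$. Therefore
$$1+\delta_0^2\to[\sigma^2/\alpha]\,[\alpha]\,/\,[\sigma]^2 .$$
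At $(\sigma_1,\sigma_2)=(\kappa,1)$ this limit equals $(\kappa^2+1)^2/(2\kappa)^2=1+\delta_*^2$. There are only finitely many meshes with at most $N$ elements, so a large $n$ excludes them all. ∎

For the default $\delta=1$, part (i) covers only $\kappa<1+\sqrt2$. The example in (ii), however, has its fine structure built into the data. From now on the integrands are smooth and independent of $x$.

## 3 Exponential Cost of a Single Newton Step

Let $\Omega=(-1,1)^3$, and let $D$ be the open tetrahedron with vertices $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$, $(-1,-1,1)$. Its closure meets $\partial\Omega$ exactly in the union $\Sigma$ of its six edges.

The coarse mesh $\mathcal T_0$ consists of the four corner tetrahedra outside $D$ and the four cones from the origin over the faces of $D$. The space $V(\mathcal T_0)$ is spanned by one hat function $\psi$, with $|\nabla\psi|^2=3$ in $D$ and $\psi=0$ elsewhere.

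Fix $p>1$ and $g\in C_c^\infty(D)$ with $g\ge0$ and $\int g=1$. We consider the model functional of [8],
$$f(u)=\int_\Omega\big((1+|\nabla u|^2)^p-G\,gu\big)\,dx,\qquad u\in W_0^{1,2p}(\Omega),\tag{3.1}$$
and set $f=\infty$ outside this space. Given $R\ge1$, choose $G$ so that $u^0=R\psi$ is the *exact coarse grid solution*. In this section, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $p$ and $g$.

With $K=(1+3R^2)^{p-1}$, differentiation gives $G\asymp KR\asymp R^{2p-1}$ and
$$a_0(y,y)\asymp K\|\nabla y\|_D^2+\|\nabla y\|^2,\qquad -\langle F(u^0),y\rangle=G\,\ell(y),\tag{3.2}$$
where
$$\ell(y)=\int_Dgy\,dx-\frac{\int g\psi\,dx}{\|\nabla\psi\|^2}\int_D\nabla\psi\cdot\nabla y\,dx .$$
The functional $\ell$ is independent of $R$, bounded on $H^1(D)$, and satisfies $\ell(1)=1$.

The linearized problem thus describes a stiff body $D$ that is clamped only along its edges. The exact correction moves it almost rigidly, which a finite element function can do only on an extremely fine mesh. The underlying singularity is of the type studied by KELLOGG [14], and the scale $\sqrt K$ below is familiar from checkerboard composites [13].

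### 3.1 Edge estimates

Inequality (3.5) below is a variant of the edge inequality in BRAMBLE AND XU [2], with the number of elements in place of the mesh size.

**Lemma 3.1** *For $y\in H_0^1(\Omega)$ and integers $j\ge1$,*
$$\ell(y)^2\le C\big(j\|\nabla y\|_D^2+j^{-1}\|\nabla y\|^2\big),\tag{3.3}$$
$$|\ell(y)|\le C\big(\sqrt j\,\|\nabla y\|_D+2^{-j(1-1/p)}\|\nabla y\|_{L^{2p}}\big).\tag{3.4}$$
*Let $\mathcal T$ be any tetrahedral refinement of $\mathcal T_0$ with $N$ elements, and put $\sigma=\min_{T\in\mathcal T}|T|/(\operatorname{diam}T)^3$. Then*
$$\ell(y)^2\le C\log(N/\sigma)\,\|\nabla y\|_D^2\qquad\text{for }y\in V(\mathcal T).\tag{3.5}$$

**Proof.** Let $e$ be the edge of $D$ in the face $x_3=1$, and let $U\subset D$ be the ball of radius $\frac12$ about the origin. For $x\in e$, let $m_j(x)$ be the mean of $y$ over $U_j(x)=x+2^{-j}(U-x)$. Let $H_j(x)\subset D$ be the convex hull of $U_j(x)\cup U_{j+1}(x)$.

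Points of $H_j(x)$ have distance between $\frac14 2^{-j}$ and $\frac32 2^{-j}$ from the face $x_3=1$. So a given point lies in such sets for at most three values of $j$, and for each of them only when $x$ belongs to a set of length $C2^{-j}$.

Poincaré's inequality gives $|m_0-\ell(y)|\le C\|\nabla y\|_D$ and
$$|m_{j+1}(x)-m_j(x)|^2\le C2^j\|\nabla y\|^2_{H_j(x)} .$$
Integration over $e$ and summation yield $\sum_j\|m_{j+1}-m_j\|^2_{L^2(e)}\le C\|\nabla y\|_D^2$. Hence
$$\|m_j-\ell(y)\|_{L^2(e)}\le C\sqrt j\,\|\nabla y\|_D .\tag{3.6}$$

Let $d_1=\operatorname{dist}(\cdot,\partial\Omega)$ and $\nu\in\{2,2p\}$. By Jensen's inequality,
$$|m_j(x)|^\nu\le C2^{j(3-\nu)}\int_{U_j(x)}|y/d_1|^\nu .$$
The same summation and Hardy's inequality $\|y/d_1\|_{L^\nu}\le C\|\nabla y\|_{L^\nu}$ give
$$\sum_j2^{j(\nu-2)}\|m_j\|^\nu_{L^\nu(e)}\le C\|\nabla y\|_{L^\nu}^\nu .$$
For $\nu=2p$, this and (3.6) prove (3.4). For $\nu=2$, some $i\in\{1,\dots,j\}$ has $\|m_i\|_{L^2(e)}^2\le Cj^{-1}\|\nabla y\|^2$, and (3.6) for this index proves (3.3).

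For (3.5), take the least $j$ with $2^{j/2}\ge7N/\sigma$. Call an element small if its diameter is less than $2^{-j/2}$. The points $x\in e$ within distance $3\cdot2^{-j}$ of a small element form a set of length at most $7N2^{-j/2}\le1$, whereas $|e|=2\sqrt2$.

On the other elements in $D$ we have $|\nabla y|\le\sigma^{-1/2}2^{3j/4}\|\nabla y\|_D$. For the remaining $x\in e$, integration along segments from $x$, where $y(x)=0$, gives
$$|m_j(x)|\le3\sigma^{-1/2}2^{-j/4}\|\nabla y\|_D\le3\|\nabla y\|_D .$$
Now (3.5) follows from (3.6). ∎

Let $\mathcal U_L$, $L\in\mathbb N$, be a shape regular family of uniform refinements of $\mathcal T_0$, with at most $C8^L$ elements of diameter at most $2^{-L-1}$.

**Lemma 3.2** *For all sufficiently large $L$ there is $y_L\in V(\mathcal U_L)$ with*
$$\ell(y_L)\ge\tfrac12,\qquad\|\nabla y_L\|_D^2\le C/L,\qquad\|\nabla y_L\|^2\le CL .$$

**Proof.** Let $d_1,d_2,\rho$ be the distances to $\partial\Omega$, $D$, $\Sigma$. Since $D$ meets each face of the cube along an edge at positive angles, $d_1+d_2\ge c\rho$. Let $y_L$ be the nodal interpolant of
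$$\frac{d_1}{d_1+d_2}\,\max\{0,\,1+L^{-1}\log_2\rho\}.$$
This function vanishes on $\partial\Omega$ and where $\rho\le2^{-L}$. Its gradient is bounded by $C/(L\rho)$ in $D$ and by $C/\rho$ elsewhere.

On each element where it does not vanish identically, $\rho\ge2^{-L-1}$ and $\rho$ varies by a factor of at most two. So $y_L$ obeys the same gradient bounds. The two energy estimates follow from $\int_{\{\rho\ge2^{-L-1}\}}\rho^{-2}dx\le CL$.

Finally, $y_L\to1$ uniformly on the ball $U$, and $\|\nabla y_L\|_D\to0$. Hence $\ell(y_L)\to1$. ∎

### 3.2 Nodes and damping factors

**Theorem 3.3** *Consider (3.1) with $p>1$ at the coarse grid solution $u^0=R\psi$. Let $\delta>0$, and suppose that*
$$M:=\frac{\sqrt K}{1+\delta^2}\asymp\frac{R^{p-1}}{1+\delta^2}$$
*exceeds a constant depending only on $p$ and $g$.*

*(i) Every admissible tetrahedral refinement of $\mathcal T_0$ with shape parameter $\sigma$ has at least $\sigma e^{cM}$ elements.*

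*(ii) Let $w$ be the Galerkin correction in any admissible closed subspace of $H_0^1(\Omega)$. If $\lambda>0$ and $f(u^0+\lambda w)\le f(u^0)$, then*
$$\lambda\le e^{-cM},\qquad f(u^0)-f(u^0+\lambda w)\le e^{-cM}\big(f(u^0)-f(u^*)\big).$$

*(iii) There are a mesh and a damping factor, both independent of $R$, for which the Newton–Galerkin step without accuracy matching decreases $f$ by at least $c\,(f(u^0)-f(u^*))$.*

*(iv) If $\delta$ exceeds a constant depending only on $p$ and $g$, some uniform refinement with at most $e^{CM}$ elements is admissible.*

**Proof.** By (2.1), (3.2) and Lemma 3.2,
$$\epsilon_0(V(\mathcal U_L))\ge\frac{cG^2}{K/L+L}.\tag{3.7}$$
Taking $L=j=\lceil\sqrt K\rceil$ here and in (3.3) gives
$$\epsilon_0\asymp G^2/\sqrt K .\tag{3.8}$$
An admissible correction therefore satisfies $G\ell(w)=a_0(w,w)\ge cG^2M/K$. Consequently
$$\ell(w)\ge cRM,\qquad\|\nabla w\|_D^2\le\frac{CG\,\ell(w)}K\le\frac{C\,\ell(w)^2}M .\tag{3.9}$$
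Together with (3.5), this gives $\log(N/\sigma)\ge cM$, which is (i).

Next we bound the level set. Since $(1+t)^p\ge1+t^p$ for $t\ge0$, the inequality $f(u)\le f(0)$ implies
$$\|\nabla u\|_{L^{2p}}^{2p}\le G\int gu\,dx\le CG\|\nabla u\|_{L^{2p}} .$$
For such $u$ we conclude
$$\|\nabla u\|_{L^{2p}}\le CR,\qquad f(0)-f(u)\le CR^{2p}.\tag{3.10}$$
This applies whenever $f(u)\le f(u^0)$.

For (iii), fix one $L$ from Lemma 3.2, and let $w$ be the correction in $V(\mathcal U_L)$. By (3.7) and (3.5), its energy is $\asymp G^2/K\asymp R^{2p}$. Thus $\|\nabla w\|_D\le CR$.

Outside $\overline D$, the function $w$ is discrete harmonic. The finite element functions with this property form a fixed finite dimensional space on which $\|\nabla\cdot\|_D$ is a norm. Hence $\|\nabla w\|_{L^\infty}\le CR$, and Taylor's formula gives
$$f(u^0+\lambda w)\le f(u^0)-(c\lambda-C\lambda^2)R^{2p}\qquad(0\le\lambda\le1).$$
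With (3.10), this proves (iii) and also $f(u^0)-f(u^*)\asymp R^{2p}$.

For (ii), apply (3.4) to the admissible correction $w$ with $j=\lfloor c'M\rfloor$. If $c'$ is small, (3.9) lets us absorb the first term, so that
$$\ell(w)\le Ce^{-cM}\|\nabla w\|_{L^{2p}} .$$
By (3.10), $\lambda\|\nabla w\|_{L^{2p}}\le CR$. Hence $\lambda\ell(w)\le CRe^{-cM}$, and (3.9) gives $\lambda\le Ce^{-cM}$. By convexity, the decrease of $f$ is at most $\lambda G\ell(w)\le CR^{2p}e^{-cM}$. For large $M$, the prefactors can be removed by decreasing $c$.

For (iv), (3.7) and (3.8) give
$$\frac{\epsilon_0}{\epsilon_0(V(\mathcal U_L))}\le C_1\Big(\frac{\sqrt K}L+\frac L{\sqrt K}\Big)$$
with some $C_1\ge1$. For $L=\lceil2C_1M\rceil$, the right side is at most $\frac12(1+\delta^2)+4C_1^2$. This is at most $1+\delta^2$ when $\delta$ is large. ∎

**Remark 1.** Part (ii) also covers anisotropic meshes and elements of any order. In the experiments of [8], which concern $p=\frac12$, a damping factor below $0.01$ is read as a sign that no solution can be found. Here a unique solution exists, and by (iii) the small factor is caused by accuracy matching itself.

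## 4 Slow Convergence of Adaptive Newton–Galerkin Algorithms

We now let $k\to\infty$ for a fixed problem with $d=2$ and $g=0$. Step (A1) is carried out by the usual inner loop, with the edge oriented hierarchical indicators of [7]. For an interior edge $E$, let $\beta_E$ be its quadratic bubble, with value $1$ at the midpoint. With the current Galerkin correction $w$, put
$$\eta_E=\frac{|\langle F(u^k),\beta_E\rangle+a_k(w,\beta_E)|}{a_k(\beta_E,\beta_E)^{1/2}} .$$
Fix $\vartheta\in(0,1]$. As long as the mesh is not admissible in the sense of (2.2), *maximum marking* bisects all edges with $\eta_E\ge\vartheta\max_{E'}\eta_{E'}$ and restores conformity.

We construct a finite cycle of steps that turns the starting value into many small copies of itself. The iterates are prescribed first and the integrand afterwards. This device is common in counterexamples of finite dimensional optimization [12, 16]. The new difficulty is to enforce refinement while keeping the copies exactly decoupled. We abbreviate $(v,y)=\int\nabla v\cdot\nabla y\,dx$.

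### 4.1 Prescribed Newton steps

A *table* is a finite list of distinct vectors $\xi_i\in\mathbb R^2$, each with a symmetric positive definite matrix $A_i$. It always contains the pair $(0,I)$.

**Lemma 4.1** *For every table there is a uniformly convex $W\in C^\infty(\mathbb R^2)$, equal to $\frac12|\xi|^2$ near zero and outside a bounded set, with*
$$W(\xi_i)=\tfrac12|\xi_i|^2,\qquad W'(\xi_i)=\xi_i,\qquad W''(\xi_i)=A_i .$$

**Proof.** Let $\Theta:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Choose $r_0$ so that the closed balls of radius $r_0$ about the $\xi_i$ are disjoint. Put $\theta_i(\xi)=\Theta(\gamma\log(r_0/|\xi-\xi_i|))$ and
$$W(\xi)=\tfrac12|\xi|^2+\tfrac12\sum_i\theta_i(\xi)\,(\xi-\xi_i)^T(A_i-I)(\xi-\xi_i).$$
On the $i$th ball, $W''=(1-\theta_i)I+\theta_iA_i+O(\gamma)$ uniformly. A small $\gamma>0$ gives the result. ∎

Suppose that all gradient values of $u$ and of $\tilde u=u+w$ are in the table. Then $f=\frac12(\cdot,\cdot)$ at both functions, and $\langle F(u),y\rangle=(u,y)$. If $w$ is a Galerkin correction at $u$, the test (2.3) with $\lambda=1$ becomes
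$$(\tilde u,u-\tilde u)\ge0 .\tag{4.1}$$

**Meshes.** A *criss-cross mesh* is a square grid in which each square is cut by both diagonals. Refinement edges are hypotenuses. An *elementary bisection* takes a square $S$, formed by two triangles with a common hypotenuse, and cuts it along its other diagonal.

Let $\Omega=(0,8)^2$, and let $\mathcal T_0$ be the criss-cross mesh of spacing $1$. Put
$$Q_1=(0,7)^2,\qquad Q_2=(7,8)^2,\qquad P=(3,4)^2,$$
and let $\psi$ be the hat function at the center of $Q_2$.

Suppose a mesh is criss-cross with spacing $h$ on some square, and remove the outer layer of grid squares. On the remaining square, bisect first all grid edges and then all half diagonals. These are elementary bisections, and they produce the criss-cross mesh of spacing $h/2$ there. We start this process on $[1,6]^2$ and note that $1+\frac12+\dots=2$. For every $m=4^l$ we obtain a finite sequence of elementary bisections inside $[1,6]^2$, after which $P$ is tiled by $m$ scaled copies of $\mathcal T_0$. Fix this sequence.

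**Arrays.** Let $\mathcal T$ be a mesh of the sequence and $u\in V(\mathcal T)$. An *array* of $(\mathcal T,u)$ consists of a mesh of $\Omega$ and a function on it. The mesh contains $n\ge1$ nonoverlapping copies $x_i+r\mathcal T$ with a common factor $r$. The function equals $r\,u((x-x_i)/r)$ on these copies and vanishes elsewhere. Apart from zero, it has the same gradient values as $u$.

Put $C_0=3(1+\delta^2)$. A step $(\mathcal T,u)\to(\tilde{\mathcal T},\tilde u)$ is *realized* if the algorithm maps every array of $(\mathcal T,u)$ to the corresponding array of $(\tilde{\mathcal T},\tilde u)$, with $\lambda=1$ and a $C_0$-minimal refinement. We realize a step by entering the gradients of $u$ into the table. Those of $\tilde u$ are entered in the next step, and their matrices do not affect the present one.

**Exact steps.** Let $u,\tilde u\in V(\mathcal T)$ satisfy (4.1), and suppose that on each triangle
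$$\nabla u=\nabla\tilde u=0\qquad\text{or}\qquad\nabla u\cdot\nabla(u-\tilde u)>0 .\tag{4.2}$$
In the second case there is a symmetric positive definite $A$ with $A\nabla(u-\tilde u)=\nabla u$. If the pairs $(\nabla u,A)$ can be added to the table consistently, then $\tilde u-u$ is the exact Newton correction, and likewise on every array. So $\delta_k=0$, no refinement occurs, and the step is realized.

### 4.2 Enforced refinement

Let $\mathcal T,\mathcal T'$ be consecutive meshes of the sequence, and let $S$ be the bisected square. Number its corners $z_1,\dots,z_4$ cyclically, so that $E_*=z_2z_4$ is the diagonal in $\mathcal T$.

Let $X\subset X'$ be the linear finite element spaces of the two meshes on $Q_1$, *without* boundary conditions. Let $X_0,X_0'$ be their subspaces with zero boundary values, extended by zero to $\Omega$. For a symmetric matrix field $B$ that is constant on the triangles of $\mathcal T$, put
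$$b(v,y)=\int_{Q_1}B\nabla v\cdot\nabla y\,dx .$$

The next lemma cancels residuals along a curve. It will make Galerkin corrections compactly supported.

**Lemma 4.2** *Let $z\in X$ vanish on a connected union $\Gamma$ of edges. Let the edges $E\subset\Gamma$ be sides of distinct triangles $T_E$ on which $\nabla z\ne0$ and $B\ge I$. Let $\ell$ be a linear functional on $X$ that depends only on values on $\Gamma$ and vanishes on constants. Then $B$ can be changed on the $T_E$, keeping $B\ge\frac12I$ there, so that $b(z,\cdot)$ changes by $\ell$.*

**Proof.** Let $t_E,n_E$ be a unit tangent and normal of $E$. Since $\Gamma$ is connected, $\ell(y)=\sum_Ec_E\,t_E\cdot\nabla y|_{T_E}$ for some numbers $c_E$. On $T_E$ we have $\nabla z=\nu_En_E$ with $\nu_E\ne0$. Add to $B$ the matrix
$$\tau_E(t_En_E^T+n_Et_E^T)+2\tau_E^2\,t_Et_E^T\ \ge\ -\tfrac12I,\qquad\tau_E=\frac{c_E}{\nu_E|T_E|}.$$
This changes $B\nabla z$ by $c_Et_E/|T_E|$. ∎

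Let $\phi\in X_0'$ be the hat function at the center of $S$. Let $\chi\in X_0$ have the value $(-1)^i$ at $z_i$ and vanish at all other nodes. Put $q(y)=\sum_i(-1)^iy(z_i)$. The element stiffness matrices give
$$(\phi,\phi)=4,\qquad(\phi,y)=q(y),\qquad\int_S\nabla\chi\cdot\nabla y\,dx=2q(y)\qquad(y\in X).\tag{4.3}$$

**Lemma 4.3** *Let $0<\alpha<1$. For every $v\in X_0$ outside a finite union of proper subspaces, there are $B$, $y_0\in X_0$ and $y_1\in X_0'\setminus X_0$ with the following properties. We have $B=\alpha I$ on $S$ and $B\ge\frac12I$ elsewhere, $\nabla y_1\ne0$ on every triangle in $Q_1$, and*
$$b(y_0,y)=-(v,y)\quad(y\in X),\qquad b(y_1,y)=-(v,y)\quad(y\in X').\tag{4.4}$$

**Proof.** Start with $B=\alpha I$ on $S$ and $B=I$ elsewhere. All angles are at most $\pi/2$, so at each $z_i$ some triangle meets $S$ only in $z_i$. Multiply $B$ on one such triangle by a factor larger than one. This increases $(-1)^i$ times the coefficient of $y(z_i)$ in $b(\chi,y)$ and leaves the other three corners unaffected. So we can make these coefficients equal to $(-1)^i\gamma$, with a common $\gamma\ge(\chi,\chi)$.

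In the triangles that meet $S$ in a single corner, the sides opposite to that corner form a connected set $\Gamma$. The functional $b(\chi,\cdot)-\gamma q$ depends only on values on $\Gamma$ and vanishes on constants. Lemma 4.2 with $z=\chi$ removes it. By (4.3), the function $\zeta=\phi-(\alpha/\gamma)\chi$ now satisfies
$$b(\zeta,y)=0\qquad(y\in X).$$

Define $y_0\in X_0$ by $b(y_0,y)=-(v,y)$ for $y\in X_0$, and put
$$y_1=y_0-\frac{(v,\zeta)}{b(\zeta,\zeta)}\,\zeta .$$
The map $v\mapsto y_0$ is a linear bijection. Call a triangle *outer* if it has a side on $\partial Q_1$. Outer triangles do not touch $S$, so $\zeta=0$ and $B=I$ on them.

We require $(v,\zeta)\ne0$, and $\nabla y_1\ne0$ on every triangle. Each condition excludes only a proper subspace:

- For the first, $(\chi,\zeta)=4-\alpha(\chi,\chi)/\gamma>0$.
- On an outer triangle, $\nabla y_1=\nabla y_0$, and one vertex is interior to $Q_1$.
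- Any other triangle has at least two interior vertices, so $v\mapsto\nabla y_0$ has rank two there. The map $v\mapsto\nabla y_1$ differs from it by rank at most one.

The functional $b(y_0,\cdot)+(v,\cdot)$ on $X$ depends only on values on $\partial Q_1$ and vanishes on constants. Remove it by Lemma 4.2 with $z=y_0$, changing $B$ on the outer triangles. This gives the first identity in (4.4) and does not affect $b(\zeta,\cdot)$. The second follows from $X'=X\oplus\mathbb R\zeta$. ∎

We use iterates of the form $v+\rho\psi$ with $v\in X_0$ and $\frac12<\rho\le1$. The term $\rho\psi$ is a reserve of energy that pays for the test (4.1). Such an iterate is *fresh* if its gradients on the triangles of $Q_1\cup Q_2$ are pairwise distinct and not yet in the table.

For $v$ outside finitely many proper subspaces, the gradients on $Q_1$ are nonzero and pairwise distinct. Indeed, any two triangles are distinguished by some hat function in $X_0$. Either their interior vertices differ, or they lie in the same unrefined grid square and the hat function at its center distinguishes them.

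**Lemma 4.4** *From any fresh iterate on $\mathcal T$, two realized steps lead to a fresh iterate on $\mathcal T'$.*

**Proof.** Constants $C$ depend only on $\mathcal T$ and $S$. For a small $\alpha$, fixed below, take $v$ as in Lemma 4.3 with nonzero distinct gradients. Choose it so close to $\chi$ that $\|\nabla v\|\le C|q(v)|$. Put $\Lambda=q(v)^2/(3\alpha)$.

*Local estimates.* The bubble $\beta_*=\beta_{E_*}$ is harmonic on both halves of $S$, and its normal derivative has a constant jump across $E_*$. The same holds for $v$. Direct computation gives $(\beta_*,\phi)=4$ and $(\beta_*,\beta_*)=16/3$. Hence $(v,y)=\frac14q(v)(\beta_*,y)$ for $y\in H_0^1(S)$, and
$$(v,\beta_*)^2=\Lambda\,b(\beta_*,\beta_*),\qquad(v,\phi)^2=\tfrac34\Lambda\,b(\phi,\phi).\tag{4.5}$$

For $y\in H^1(Q_1)$, split $y|_S$ into a function in $H_0^1(S)$ and a harmonic function. By the trace theorem, the gradient of the harmonic part has norm at most $C\|\nabla y\|_{Q_1\setminus S}$. Thus
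$$|(v,y)|\le|q(v)|\big(3^{-1/2}\|\nabla y\|_S+C\|\nabla y\|_{Q_1\setminus S}\big),$$
and the Cauchy–Schwarz inequality gives
$$(v,y)^2\le(1+C\alpha)\Lambda\,b(y,y).\tag{4.6}$$
If $y$ is linear on both halves of $S$, or is the bubble of an edge other than $E_*$, then $\|\nabla y\|_S\le C\|\nabla y\|_{Q_1\setminus S}$. For such $y$,
$$(v,y)^2\le C\alpha\Lambda\,b(y,y).\tag{4.7}$$
In particular $b(y_0,y_0)\le C\alpha\Lambda$.

*The refining step.* Suppose that $u=v+\rho\psi$ is fresh. With $Y=1/(2\delta^2)$ and $t>0$, enter its gradients with the matrices
$$B/t\ \text{ on }Q_1,\qquad\nu I\ \text{ on }Q_2,\qquad\nu=\frac{\rho^2(\psi,\psi)}{tY\Lambda}.$$
Put $w_i=ty_i-(\rho/\nu)\psi$ for $i=0,1$. The test functions in (4.4) have arbitrary boundary values. Therefore, on every array, the copies of $w_0$ form the Galerkin correction on the current mesh. The copies of $w_1$ form the correction after all $n$ copies of $S$ have been bisected.

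Measure energies in units of $nr^2t\Lambda$. In (2.1), we obtain lower bounds by testing with the disjointly supported copies of $\psi$ and of $\beta_*$ or $\phi$. We obtain upper bounds from (4.6), (4.7) and the Cauchy–Schwarz inequality over all copies of $Q_1$ and $Q_2$. The results are:

- The exact energy lies between $Y+1$ and $Y+1+C\alpha$.
- After all $n$ bisections, the Galerkin energy is at least $Y+\frac34$.
- On any refinement that subdivides triangles in only $j$ copies of $S$, it is at most $Y+j/n+C\alpha$.

Observe that
$$\frac{Y+1}{1+\delta^2}=Y+\frac1{2(1+\delta^2)} .$$
For small $\alpha$, the $n$ bisections therefore give an admissible mesh, whereas every admissible refinement has $j\ge n/C_0$. So the current mesh is not admissible. Each subdivided square costs at least two new triangles, and the $n$ bisections cost $2n$. They are thus $C_0$-minimal.

Measure the indicators on the current mesh in units of $r\sqrt{t\Lambda}$. Only the copies of $Q_1$ contribute to their numerators. By (4.5), (4.7) and the bound for $y_0$, the copies of $E_*$ have a common indicator of at least $1-C\sqrt\alpha$. All other indicators are at most $C\sqrt\alpha$. For small $\alpha$, the inner loop performs exactly these $n$ bisections and stops.

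The required size of $\alpha$ depends only on $\mathcal T,S,\delta,\vartheta$. Fix $\alpha$, and then $v$. All conclusions persist when $v,y_0,y_1$ are multiplied by a common positive factor.

*Choice of the remaining parameters.* Let $\hat v+\hat\rho\psi$ be the given fresh iterate. Choose $\rho\in(\frac12,\hat\rho)$, and then scale $v$ to be small. Conditions (4.1) and (4.2) hold for the step from $\hat v+\hat\rho\psi$ to $v+\rho\psi$, since they hold strictly on $Q_1\cup Q_2$ for $v=0$. This exact step is the first of the two. By avoiding finitely many values of $\rho$ and of the scaling factor, we make $v+\rho\psi$ fresh.

The second step is the refining step. Its correction $w_1$ is $t$ times a fixed function, and $-(u,w_1)>0$. So (4.1) holds for small $t$.

It remains to check that $u+w_1$ is fresh for small $t>0$. Its gradients on $Q_1\cup Q_2$ depend affinely on $t$ with nonzero slope, so they avoid the finite table. Those coming from different triangles of $\mathcal T$ are distinct at $t=0$ and remain so. The two children of a half of $S$ have different gradients because $y_1\notin X_0$. Finally, the coefficient of $\psi$ stays above $\frac12$. ∎

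### 4.3 A self-similar iteration

**Theorem 4.5** *Let $\delta>0$, $s>0$ and $\vartheta\in(0,1]$. There are a uniformly convex $W\in C^\infty(\mathbb R^2)$, equal to $\frac12|\xi|^2$ near zero and outside a bounded set, and a nonzero $u^0\in V(\mathcal T_0)$ with the following property. The functional $f(u)=\int_\Omega W(\nabla u)\,dx$ has the minimizer $u^*=0$. The algorithm (A1), (A2) with maximum marking takes only full steps, all its refinements are $3(1+\delta^2)$-minimal, and $u^k\to u^*$ in $H_0^1(\Omega)$. Nevertheless,*
$$\|\nabla(u^k-u^*)\|\ge\tfrac18\,\|\nabla u^0\|\,(\#\mathcal T_k)^{-s}\qquad\text{for all }k .$$

**Proof.** Choose $m=4^l$ with $m^s\ge8$. Start from the table $\{(0,I)\}$ and a fresh iterate $u^0=v^0+\psi$ with $\|\nabla v^0\|\le\|\nabla\psi\|$. Apply Lemma 4.4 to each bisection of the sequence. This leads to a fresh iterate $v+\rho\psi$ on a mesh in which $P$ is tiled by $m$ copies of $\mathcal T_0$.

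Let $\Phi$ be the array of $u^0$ on these copies. Since $|P|=|\Omega|/64$,
$$(\Phi,\Phi)=\tfrac1{64}(u^0,u^0)\le\tfrac1{32}(\psi,\psi).\tag{4.8}$$
We close the cycle by three exact steps,
$$v+\rho\psi\ \to\ -\varepsilon\Phi+\rho_1\psi\ \to\ \tau\Phi+\rho_2\psi\ \to\ \Phi .$$
Choose $\rho_1\in(\frac12,\rho)$, and $\rho_2$ near $\rho_1/2$ with $\rho_2(\rho_1-\rho_2)>\frac1{16}$. Then choose a small $\varepsilon>0$, and $\tau>1$ with $\tau(\tau+\varepsilon)<2$. Condition (4.2) holds for all three steps. The left sides of (4.1) are, in order,
$$\rho_1(\rho-\rho_1)(\psi,\psi)+O(\varepsilon),$$
$$\rho_2(\rho_1-\rho_2)(\psi,\psi)-\tau(\tau+\varepsilon)(\Phi,\Phi),$$
$$(\tau-1)(\Phi,\Phi).$$
All three are positive, the second by (4.8).

The table entries for the first step are consistent by freshness. The other two steps need one multiple of the identity for each of the four sets of nonzero gradients of $-\varepsilon\Phi$, $\rho_1\psi$, $\tau\Phi$ and $\rho_2\psi$. By avoiding finitely many values of each parameter in turn, we make these sets disjoint from one another and from all earlier entries. The gradients of $\Phi$ are those of $u^0$ and are already in the table. The table is now complete and finite, and Lemma 4.1 provides $W$.

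Every step has been realized on all arrays, so the cycle repeats indefinitely. After $j$ cycles, the iterate is an array of $m^j$ copies of $u^0$, and its gradient has norm $8^{-j}\|\nabla u^0\|$. The values $f(u^k)=\frac12\|\nabla u^k\|^2$ decrease monotonically, so $u^k\to0$. Throughout the next cycle,
$$\#\mathcal T_k\ge m^j,\qquad\|\nabla u^k\|\ge8^{-j-1}\|\nabla u^0\| .$$
Since $m^s\ge8$, the claim follows. ∎

**Remark 2.** If the mesh is kept fixed at $\mathcal T_0$, the damped iteration converges linearly to the exact solution of this problem, by the contraction estimate in the proof of Theorem 2.1. So none of the refinements is needed to approximate $u^*$. The ellipticity ratio of $W$ depends on $\delta$, $s$ and $\vartheta$. Unlike Theorem 3.3, the result concerns one specified refinement strategy.

## Conclusion

With nearly minimal refinement, accuracy matching gives optimal rates once the tolerance exceeds $(\kappa-\kappa^{-1})/2$. No tolerance that is fixed independently of the problem has this property, even for smooth uniformly convex integrands in the plane. For the model functional of [8] with $p>1$ in three dimensions, a single matched step can combine exponentially large work with exponentially small gain. A general complexity theory must therefore restrict the problem class or relax the matching condition.
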